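\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\vol}{vol}

\title{On Mixtures of Homoscedastic Gaussian Densities Centered on a Lattice:\\
A Linear Bound on the Number of Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixture of $k$ homoscedastic Gaussian densities can have more than $k$ modes, and the general upper bounds in the literature grow like $2^{k^2/2}$. Many large mixtures, however, have their centers on a lattice; blurred digital images and binned kernel density estimates are examples. In this paper, we determine the order of the maximum number of modes for such mixtures. If the centers are an affine image of the lattice points of an $r$-dimensional lattice polytope, then the number of critical points, degenerate or not, is at most the volume of the polytope times a constant depending only on $r$. This holds for all weights, all common covariance matrices, and all ambient dimensions. For $r=2$, the $k$ lattice points of a convex polygon give fewer than $15k$ modes. For a $32\times32$ image our bound is $14602$, whereas the general bounds exceed $2^{522753}$. The constant $15$ cannot be lowered below $3/2$: an almost uniform image blurred with an isotropic kernel can have $(3/2-o(1))k$ modes. In dimension $r$, there can be $r!/9^r-o(1)$ modes per lattice point.
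\end{abstract}

\section{Introduction}

Two standard smoothing procedures produce Gaussian mixtures with very many components. Blurring a digital image places one Gaussian at each pixel~\citep{lindeberg}, and a binned kernel density estimate places one at each bin~\citep{wand}. In both cases the components share a covariance matrix and the centers lie on a lattice. The modes are then read as blobs in the image or as clusters in the data. One would therefore hope that smoothing $k$ pixels cannot produce many more than $k$ modes.

On the real line, $k$ components never produce more than $k$ modes~\citep{cwa}. In the plane, three homoscedastic components can already produce four~\citep{cwb}. \citet{ok} proved that three such components have at most eight modes, and \citet{okahara} lowered this to the sharp value four.

Much less is known for large $k$. The number of modes is always finite~\citep{wang,okuno,ar}, but the explicit bounds of \citet{aeh} and \citet{nguyen} grow like $2^{k^2/2}$. They give no usable information about an image.

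Our starting point is a feature of the proof of \citet{ok}. Their critical-point equations contain only two exponentials, $e^s$ and $e^t$, and are affine in $s$ and $t$. This remains true if their three centers $0,u,v$ are joined by any finite number of further points of the lattice $\Z u+\Z v$. We are thus led to ask: \emph{how many modes can appear when the lattice is kept and more of its points are occupied?} We have not found this question in the literature.

We show that the number of modes is controlled by the volume of the occupied polytope, as the number of roots of a polynomial system is in Kushnirenko's theorem. In the plane this gives fewer than $15$ modes per lattice point (Theorem~\ref{th:modes}). The univariate value of one mode per point nevertheless fails by a fixed proportion, even for the square grid and an isotropic kernel (Theorem~\ref{th:lower}).

Section~\ref{sec:problem} defines lattice mixtures and describes earlier bounds. Section~\ref{sec:upper} proves the upper bounds and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:conclusion} states what remains open.

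\section{The Lattice Gaussian Mixture Mode Problem}
\label{sec:problem}

Let $r\ge1$, and let $\Delta\subset\R^r$ be an $r$-dimensional convex polytope with vertices in $\Z^r$. Write
\[
k=k(\Delta)=\#(\Delta\cap\Z^r),\qquad V=V(\Delta)=r!\vol(\Delta).
\]
Then $V(n\Delta)/k(n\Delta)\to r!$ as $n\to\infty$. When $r=2$, let $b$ be the number of lattice points on the boundary of $\Delta$. Pick's formula gives $V=2k-b-2$.

Let $\varphi$ be the standard Gaussian density on $\R^d$. A \emph{mixture of type $\Delta$} is a density
\begin{equation}
f(x)=\sum_{a\in\Delta\cap\Z^r}w_a\,\varphi(x-\mu_0-Ma),\qquad x\in\R^d,
\label{eq:mixture}
\end{equation}
where $\mu_0\in\R^d$, $M$ is any real $d\times r$ matrix, and the weights $w_a\ge0$ sum to one. Whitening turns any other common covariance matrix into the identity and changes only $\mu_0$ and $M$, so we use the same name for those mixtures. A \emph{mode} is a local maximizer, degenerate or not.

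A blurred image corresponds to $r=d=2$ with $\Delta$ a rectangle. Every homoscedastic mixture with $k\ge2$ components is of type $\Delta$ for the standard simplex in $\R^{k-1}$, which has $V=1$. The case treated by \citet{ok} is the standard triangle.

\subsection{Existing lower bounds}

Widely separated centers with equal weights give $k$ modes for every $\Delta$. Duistermaat's equilateral triangle gives four modes from three components~\citep{cwb}. \citet{efr} extended this example to regular simplices and, by taking products, obtained about $k^{1.262}$ modes in a dimension that grows with $k$. These examples occupy a single lattice cell. They do not show that the extra modes can be a positive fraction of the lattice points in a large region.

For centers in a bounded interval, \citet{kk} obtained many modes from equally spaced centers by Poisson summation, and \citet{pw} did so with a sinusoidal mixing density. Section~\ref{sec:lower} uses both devices.

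\subsection{Existing upper bounds}

\citet{aeh} bounded the number of non-degenerate critical points of a general mixture by $2^{d+\binom k2}(5+3d)^k$. For homoscedastic mixtures, \citet{nguyen} improved this to the smaller of
\begin{equation}
2^{d+\binom{k-1}2}\bigl(d+\min(d,k-1)+1\bigr)^{k-1}
\qquad\text{and}\qquad
2^{\binom{k-1}2+1}(2k)^{k-1}.
\label{eq:nguyen}
\end{equation}
Neither work uses arithmetic relations among the centers. For a cubical grid of side $n$ in fixed dimension $d$, the critical-point equations are polynomials of degree $O(n)$ in the coordinates and in $d$ exponentials. The general theorem of \citet{khov91} therefore implies a bound $O(n^{2d})=O(k^2)$ on the non-degenerate critical points. Our result replaces $k^2$ by the correct order $k$.

We use two results from this literature.
\begin{itemize}
\item[(F)] Every finite Gaussian mixture has finitely many critical points. This is due to \citet{wang} in the homoscedastic case; see also \citet[Theorem~1]{okuno} and \citet[Theorem~1.1]{ar}.
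\item[(T)] Suppose that a class of Gaussian mixtures is closed under multiplication by $e^{c\cdot x}$ followed by normalization, and that each member has at most $U$ non-degenerate critical points. Then each member with finitely many modes has at most $(U+1)/2$ modes~\citep[Proposition~3.7]{nguyen}.
\end{itemize}

\section{Bounding the Number of Modes for Lattice Mixtures}
\label{sec:upper}

We begin with critical points. Put $N_r=5\,r^r\,2^{\binom r2}$.

\begin{theorem}
\label{th:critical}
A mixture of type $\Delta$ has at most $N_rV$ non-degenerate critical points and at most $3^rN_rV$ critical points in all. If $r=2$, it has at most $15V+3b+1$ non-degenerate critical points.
\end{theorem}

Multiplying \eqref{eq:mixture} by $e^{c\cdot x}$ replaces $\mu_0$ by $\mu_0+c$ and rescales the weights, so it preserves the type. Hence (F), (T), and Pick's formula turn Theorem~\ref{th:critical} into a bound on modes.

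\begin{theorem}
\label{th:modes}
A mixture of type $\Delta$ has at most $(N_rV+1)/2$ modes. If $r=2$, it has at most $15k-6b-14$ modes.
\end{theorem}

For every lattice polygon, the maximum number of modes thus lies between $k$ and $15k$. For every $r$ and $\Delta$, the maximum for $n\Delta$ has order $k(n\Delta)$. For the standard simplex, $N_{k-1}$ is smaller than the second bound in \eqref{eq:nguyen} by a factor of more than $2^{k-2}$. For a single triangle, Theorem~\ref{th:modes} gives $13$ and is weaker than the results quoted in the introduction.

The next consequence does not mention a lattice.

\begin{corollary}
For every $D\ge1$ there is a constant $C(D)$ with the following property. If the set $X$ of centers of a homoscedastic Gaussian mixture, in any dimension, satisfies $\#(X+X)\le D\,\#X$, then the mixture has at most $C(D)\,\#X$ critical points.
\end{corollary}

\begin{proof}
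Assume $\#X\ge2$. By Freiman's theorem for torsion-free abelian groups~\citep[Chapter~5]{tv}, $X$ lies in a set $\{\mu_0+Ma\mid a\in\Z^r,\ 0\le a_i\le n_i\}$ with integers $n_i\ge1$, where $r$ and $\prod_i(n_i+1)/\#X$ are bounded in terms of $D$. Apply Theorem~\ref{th:critical} to the box $\prod_i[0,n_i]$.
\end{proof}

Theorem~\ref{th:modes} also applies to the three-component density of \citet{ok} when it serves as an error distribution. The location likelihood $\theta\mapsto\prod_{i=1}^nf(x_i-\theta)$ is then proportional to a mixture whose type is $n$ times the standard triangle, so that $V=n^2$ and $b=3n$. It has at most $(15n^2+9n+2)/2$ local maxima for every sample.

We now prove Theorem~\ref{th:critical}. Section~\ref{sub:tool} counts the zeros of a class of exponential systems, and Section~\ref{sub:equations} places the critical-point equations in this class. Section~\ref{sub:degenerate} treats degenerate critical points, and Section~\ref{sub:plane} sharpens the count for $r=2$.

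\subsection{Zeros of exponential systems}
\label{sub:tool}

Fix coefficients $c_a\ge0$, not all zero, and define on $\R^r$
\[
P(z)=\sum_{a\in\Delta\cap\Z^r}c_ae^{a\cdot z},\qquad \gamma(z)=\frac{\nabla P(z)}{P(z)}.
\]
For an integer $m\ge0$, let
\[
\cA_m=\Bigl\{P^{-m}\sum_{a\in m\Delta\cap\Z^r}q_ae^{a\cdot z}\Bigm|q_a\in\R\Bigr\},
\qquad
\cL_m=\{\text{linear functions}\}+\cA_m.
\]
The spaces $\cA_m$ contain the constants, increase with $m$, and satisfy $\cA_m\cA_n\subset\cA_{m+n}$. The entries of $\gamma$ lie in $\cA_1$. A common zero of $r$ functions on $\R^r$ is \emph{non-degenerate} if their Jacobian determinant is nonzero there. Any finite set of such zeros persists under small changes of the parameters.

By the theorem of \citet{bernstein}, $r$ Laurent polynomials with exponents in $m_1\Delta,\dots,m_r\Delta$ have at most $m_1\cdots m_rV$ isolated common zeros in $(\mathbb C^*)^r$. In the variables $e^{z_1},\dots,e^{z_r}$, this gives
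\begin{equation}
\#\{\text{non-degenerate common zeros of }H_1,\dots,H_r\}\le m_1\cdots m_rV
\quad\text{if }H_i\in\cA_{m_i}.
\label{eq:bernstein}
\end{equation}

\paragraph{Strategy:}
Our equations will lie in $\cL_1$, and only their linear terms prevent the use of \eqref{eq:bernstein}. Differentiation turns those terms into constants. We therefore use Rolle's theorem to replace the equations, one at a time, by Jacobian determinants. This is the method of \citet{khov91}, in the form that \citet{bs} used to remove logarithms from fewnomial systems. What matters here is that each Jacobian lies in a space $\cA_m$ with $m$ independent of $\Delta$.

\begin{lemma}
\label{lem:jacobian}
Let $H_i\in\cL_{m_i}$ for $1\le i\le n$, where $n\le r$. In any linear coordinates, every $n\times n$ minor of the Jacobian matrix of $(H_1,\dots,H_n)$ lies in $\cA_{m_1+\dots+m_n+1}$.
\end{lemma}

\begin{proof}
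We have $\nabla(Q/P^m)=\nabla Q/P^m-m(Q/P^m)\gamma$. Hence $\nabla H_i=p_i+q_i\gamma$, where $q_i$ and the entries of $p_i$ lie in $\cA_{m_i}$. Expand the minor by multilinearity. Terms in which $\gamma$ occupies two rows vanish, and all other terms lie in the stated space.
\end{proof}

The next lemma is a version of the Khovanskii--Rolle theorem.

\begin{lemma}
\label{lem:rolle}
Let $H_1,\dots,H_r$ be smooth functions on $\R^r$ with Jacobian determinant $J$. Suppose that $0$ is a regular value of $(H_1,\dots,H_{r-1})$, and let $C$ be the curve where these $r-1$ functions vanish. Let $Z$ be a finite set of non-degenerate common zeros of $H_1,\dots,H_r$ that meets $\nu$ noncompact components of $C$. Then, for some $\eta\in\R$, the functions $H_1,\dots,H_{r-1},J-\eta$ have at least $\#Z-\nu$ non-degenerate common zeros.
\end{lemma}

\begin{proof}
Each component of $C$ is a circle or a line. Thus $C\setminus Z$ contains $\#Z-\nu$ disjoint open arcs with both ends in $Z$, where the two ends may coincide. The identity $T\cdot y=\det(\nabla H_1,\dots,\nabla H_{r-1},y)$ defines a nowhere vanishing tangent field $T$ on $C$, and $T\cdot\nabla H_r=J$. On each arc, $H_r$ is nonconstant and vanishes at both ends, so $J$ takes both signs. By Sard's theorem, $J|_C$ has a regular value $\eta$ so close to $0$ that it is attained on every arc.
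\end{proof}

\begin{lemma}
\label{lem:count}
Let $0\le j\le r$. Suppose that $H_1,\dots,H_j\in\cL_1$, and that $H_i\in\cA_{m_i}$ with $m_i\ge1$ for $i>j$. Put $s=j+\sum_{i>j}m_i$. Then $H_1,\dots,H_r$ have at most
\[
V\,\prod_{i>j}m_i\ \prod_{l=0}^{j-1}\Bigl(2^ls+\frac{r+3}2\Bigr)
\]
non-degenerate common zeros.
\end{lemma}

\begin{proof}
We use induction on $j$, for all $P$ at once. The case $j=0$ is \eqref{eq:bernstein}. Let $j\ge1$, and let $Z$ be a finite set of non-degenerate common zeros. By perturbing $P$ while keeping the numerators and linear terms, we may assume that every $c_a$ is positive. By adding small constants to the $H_i$ and using Sard's theorem, we may also assume that $0$ is a regular value of $(H_i)_{i\ne j}$. Let $C$ be the zero curve of these $r-1$ functions, and let $\nu$ be the number of its noncompact components that meet $Z$.

By Lemmas~\ref{lem:jacobian} and~\ref{lem:rolle}, replacing $H_j$ by a suitable $J-\eta\in\cA_{s+1}$ gives a system with at least $\#Z-\nu$ non-degenerate zeros.

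To bound $\nu$, choose affinely independent points $a_0,\dots,a_r\in\Delta\cap\Z^r$ and put
\[
\omega(z)=\prod_{i=0}^r\frac{e^{a_i\cdot z}}{P(z)}\in\cA_{r+1}.
\]
Each factor is positive and bounded. The smallest factor is $O(\exp(\min_ia_i\cdot z-\max_ia_i\cdot z))$, so $\omega(z)\to0$ as $\|z\|\to\infty$. Choose a regular value $\varepsilon>0$ of $\omega|_C$ such that $\omega>\varepsilon$ on $Z$. Since $C$ is closed, each of the $\nu$ components goes to infinity at both ends, and so meets $\{\omega=\varepsilon\}$ at least twice. Replacing $H_j$ by $\omega-\varepsilon$ therefore gives a system with at least $2\nu$ non-degenerate zeros.

The induction hypothesis applies to both new systems. Their values of $s$ are $2s$ and $s+r$, and $s+r\le2s$. Consequently,
\[
\#Z=(\#Z-\nu)+\nu\le
\Bigl(s+1+\frac{r+1}2\Bigr)\,V\prod_{i>j}m_i\ \prod_{l=0}^{j-2}\Bigl(2^{l+1}s+\frac{r+3}2\Bigr),
\]
which is the claimed bound.
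\end{proof}

For $j=r$, the bound is $B_rV$, where
\begin{equation}
B_r=\prod_{l=0}^{r-1}\Bigl(2^lr+\frac{r+3}2\Bigr)\le N_r.
\label{eq:Br}
\end{equation}
Indeed, $B_1=3$ and $B_2=117/4$. For $r\ge3$, use $(r+3)/2\le r$ and $\prod_{l\ge0}(1+2^{-l})\le3e^{1/2}<5$.

\subsection{Critical-point equations}
\label{sub:equations}

Translate so that $\mu_0=0$, and take $c_a=w_ae^{-\|Ma\|^2/2}$. Then $f(x)=\varphi(x)P(M^\top x)$, and
\[
\nabla\log f(x)=M\gamma(M^\top x)-x.
\]
Define
\begin{equation}
F(z)=z-M^\top M\gamma(z).
\label{eq:F}
\end{equation}
The maps $x\mapsto M^\top x$ and $z\mapsto M\gamma(z)$ are mutually inverse bijections between the critical points of $f$ and the zeros of $F$. They preserve non-degeneracy, because
\[
\det(I_d-M\,D\gamma\,M^\top)=\det(I_r-M^\top M\,D\gamma).
\]
For the standard triangle, $F=0$ is the system of \citet{ok}, after a shift of $z$ and the clearing of a denominator.

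Every component of $F$ lies in $\cL_1$. Lemma~\ref{lem:count} and \eqref{eq:Br} now give the first assertion of Theorem~\ref{th:critical}.

\subsection{Including degenerate critical points}
\label{sub:degenerate}

A degenerate zero of $F$ may disappear under perturbation. We instead attach to each zero a non-degenerate solution of one of $3^r$ auxiliary systems, in the manner of \citet{warren}.

By (F), the zeros of $F$ are finite in number. Surround them by disjoint closed balls, and choose $\varepsilon>0$ so that $\max_i|F_i|>\varepsilon$ on the boundary of every ball. By Sard's theorem, we can choose numbers $-\varepsilon<t_i^-<0<t_i^+<\varepsilon$ so that each of the $3^r$ sets
\[
W=\{z\mid F_i(z)=t_i\text{ for all }i\in I\},\qquad I\subset\{1,\dots,r\},\quad t_i\in\{t_i^-,t_i^+\},
\]
is a regular level set. Almost every linear function restricts to a Morse function on a given submanifold. Choose a linear function $\ell\ne0$ that does so on every $W$ of positive dimension.

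In each ball, the set where $t_i^-\le F_i\le t_i^+$ for all $i$ is compact and nonempty, and it avoids the boundary of the ball. A minimizer of $\ell$ on this set is a critical point of $\ell|_W$, where $W$ is given by the active constraints. Here all points of a zero-dimensional $W$ count as critical. It therefore suffices to show that each $\ell|_W$ has at most $B_rV$ critical points.

Let $j=\#I$. If $j=0$ there are no critical points, and if $j=r$ the claim follows from Lemma~\ref{lem:count}. Suppose that $0<j<r$, and take any finite set of critical points of $\ell|_W$. Choose linear coordinates $y_1,\dots,y_r$ such that the minor $E=\det(\partial F_i/\partial y_l)_{i\in I,\,l\le j}$ is nonzero at all these points. For $l>j$, put
\[
H_l=\det\frac{\partial\bigl((F_i)_{i\in I},\ell\bigr)}{\partial(y_1,\dots,y_j,y_l)}.
\]
Since $\ell\in\cL_0$, Lemma~\ref{lem:jacobian} gives $H_l\in\cA_{j+1}$. Near each chosen point, $y_{j+1},\dots,y_r$ are coordinates on $W$, and the Schur complement formula gives $H_l|_W=E\,\partial(\ell|_W)/\partial y_l$. As $\ell|_W$ is a Morse function, the chosen points are non-degenerate common zeros of the functions $F_i-t_i$ $(i\in I)$ and $H_l$ $(l>j)$.

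Apply Lemma~\ref{lem:count} with $m_l=j+1\le r$ and $s\le(r-j+1)r\le2^{r-j}r$. The number of chosen points is at most
\[
V\,r^{r-j}\prod_{l=r-j}^{r-1}\Bigl(2^lr+\frac{r+3}2\Bigr)\le B_rV.
\]
This proves the second assertion of Theorem~\ref{th:critical}.

\subsection{Counting intersections in the plane}
\label{sub:plane}

Let $r=2$, and let $Z$ be the set of non-degenerate zeros of $F$. After a perturbation that keeps these zeros, we may assume that all $c_a$ are positive. We apply Lemma~\ref{lem:rolle} twice, and each time count the noncompact components directly.

\begin{itemize}
\item \textbf{Step 1.} Choose an orthonormal basis $e_1,e_2$ such that the numbers $a\cdot e_2$, for $a\in\Delta\cap\Z^2$, are distinct. Write $z=y_1e_1+y_2e_2$. Put $H=e_1\cdot F-t$, where $t$ is a regular value of $e_1\cdot F$ so small that $H$ and $e_2\cdot F$ still have at least $\#Z$ non-degenerate common zeros.

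Since $\gamma$ takes values in $\Delta$, the function $H-y_1$ is bounded. Hence there is $Y>0$ such that $H$ has the sign of $y_1$ for $|y_1|\ge Y$. As $y_2\to\pm\infty$ with $|y_1|\le Y$, a single term of $P$ dominates uniformly. The matrix $D\gamma$ is the covariance of $a$ under the probabilities $c_ae^{a\cdot z}/P(z)$, so $D\gamma\to0$ and $\partial H/\partial y_1\to1$. Outside a compact set, the curve $H=0$ therefore consists of two graphs over half-lines. It has just one noncompact component. By Lemmas~\ref{lem:jacobian} and~\ref{lem:rolle}, there is $h\in\cA_3$ such that $H$ and $h$ have at least $\#Z-1$ non-degenerate common zeros.

\item \textbf{Step 2.} Perturb the numerator of $h$ to a generic real Laurent polynomial in $e^{z_1},e^{z_2}$ with Newton polygon $3\Delta$. Such a polynomial has $0$ as a regular value on $(\mathbb C^*)^2$. Its zero set is a smooth compact curve in a toric surface, with one point removed for each primitive segment of the boundary of the polygon~\citep{khov77}. Here $3b$ points are removed. The real points of the compact curve form disjoint circles, so the curve $h=0$ in $\R^2$ has at most $3b$ noncompact components.

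Apply Lemmas~\ref{lem:jacobian} and~\ref{lem:rolle} to the function $H$ on this curve. They give $\tilde h\in\cA_5$ such that $h$ and $\tilde h$ have at least $\#Z-1-3b$ non-degenerate common zeros.
\end{itemize}

By \eqref{eq:bernstein}, $\#Z-1-3b\le3\cdot5\cdot V$. The proof of Theorem~\ref{th:critical} is complete. \qed

\section{Lattice Mixtures with More Modes than Lattice Points}
\label{sec:lower}

\begin{theorem}
\label{th:lower}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\Delta$ be a lattice polygon and let $\varepsilon>0$. For every sufficiently large $\sigma$, and then for every sufficiently large $n$, there is a mixture with centers $n\Delta\cap\Z^2$ and covariance $\sigma^2I$ that has at least $(3/2-\varepsilon)\,k(n\Delta)$ modes. Its weights can be chosen so that the ratio of any two is at most $1+\varepsilon$.
\item[(b)] For every $r$ and $\Delta$, there are mixtures of type $n\Delta$ on $\R^r$ with at least
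\[
(9^{-r}-o(1))\,V(n\Delta)=\Bigl(\frac{r!}{9^r}-o(1)\Bigr)k(n\Delta)
\]
modes as $n\to\infty$.
\end{enumerate}
\end{theorem}

The ratio $3/2$ exceeds the ratio $4/3$ of Duistermaat's triangle. Part (b) shows that the factor $r!$ between volume and lattice points is needed: no bound of the form $C^rk$ holds for all $r$.

Blurring a uniform lattice gives a constant plus a very small periodic ripple. We modulate the weights so that a prescribed low-frequency function is added at exactly the scale of this ripple. Section~\ref{sub:realize} carries this out, and Sections~\ref{sub:square} and~\ref{sub:high} choose the function.

\subsection{Recasting the problem for trigonometric polynomials}
\label{sub:realize}

Call a compact set $T$ a \emph{trap with margin $\beta>0$} for a continuous function $\Theta$ if $\max_T\Theta\ge\max_{\partial T}\Theta+\beta$. Any continuous function that differs from $\Theta$ by less than $\beta/2$ on $T$ has a local maximum in the interior of $T$. A \emph{trap family} for $\Theta$ is a collection of disjoint traps with a common margin, consisting of finitely many sets and their translates by a full-rank lattice. Its \emph{density} is the number of traps per unit volume. The function $\Theta$ itself need not be periodic.

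Let $\Lambda\subset\R^r$ be a lattice of covolume one. Let $\Lambda^*$ be its dual, and let $\lambda$ be the length of a shortest nonzero vector of $\Lambda^*$. The ripple is
\[
R(x)=\sum_{\eta\in\Lambda^*,\ \|\eta\|=\lambda}e^{2\pi i\eta\cdot x}.
\]
Call a frequency $\xi$ \emph{admissible} if $\|\xi\|<\lambda$ and $\|\xi\|<\|\xi+\eta\|$ for every nonzero $\eta\in\Lambda^*$. Let $\varphi_\sigma$ denote the centered Gaussian density with covariance $\sigma^2I$.

\begin{lemma}
\label{lem:realize}
Let $g(x)=\sum_\xi g_\xi e^{2\pi i\xi\cdot x}$ be a real-valued finite sum with admissible frequencies, and suppose that $R+g$ has a trap family of density $\theta$. For all large $\sigma$ there are positive weights $(w_\mu)_{\mu\in\Lambda}$, tending uniformly to $1$ as $\sigma\to\infty$, with the following property. For every $r$-dimensional convex polytope $\Omega$, the function
\[
\sum_{\mu\in\Lambda\cap n\Omega}w_\mu\varphi_\sigma(x-\mu)
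\]
has at least $(\theta-o(1))\vol(n\Omega)$ local maxima as $n\to\infty$.
\end{lemma}

\begin{proof}
Put $q=e^{-2\pi^2\sigma^2}$ and
\[
w_\mu=1+\sum_\xi g_\xi\,q^{\lambda^2-\|\xi\|^2}e^{2\pi i\xi\cdot\mu}.
\]
These weights are real, and they tend uniformly to $1$ because $\|\xi\|<\lambda$. Poisson summation gives
\[
\sum_{\mu\in\Lambda}e^{2\pi i\xi\cdot\mu}\varphi_\sigma(x-\mu)=\sum_{\eta\in\Lambda^*}q^{\|\xi+\eta\|^2}e^{2\pi i(\xi+\eta)\cdot x}.
\]
Hence $f_\infty(x)=\sum_{\mu\in\Lambda}w_\mu\varphi_\sigma(x-\mu)$ satisfies
\[
\frac{f_\infty(x)-1}{q^{\lambda^2}}
=\sum_{\eta\ne0}q^{\|\eta\|^2-\lambda^2}e^{2\pi i\eta\cdot x}
+\sum_\xi g_\xi\sum_\eta q^{\|\xi+\eta\|^2-\|\xi\|^2}e^{2\pi i(\xi+\eta)\cdot x}.
\]
All exponents of $q$ on the right are nonnegative, and the terms with exponent zero add up to $R+g$. By dominated convergence, the right side tends uniformly to $R+g$ as $\sigma\to\infty$.

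Let $\beta$ be the margin of the trap family. Fix $\sigma$ so large that the weights are positive and the error above is less than $\beta/4$. Choose $L$ so that, for every $x$, the terms of $f_\infty(x)$ with $\|\mu-x\|>L$ add up to less than $q^{\lambda^2}\beta/4$. Then every trap whose closed $L$-neighborhood lies in $n\Omega$ contains a local maximum of the truncated sum. There are $(\theta-o(1))\vol(n\Omega)$ such traps.
\end{proof}

\subsection{Six modes for every four pixels}
\label{sub:square}

We prove Theorem~\ref{th:lower}(a). For $\Lambda=\Z^2$ we have $R(x,y)=2\cos2\pi x+2\cos2\pi y$, and every frequency in $(-1/2,1/2)^2$ is admissible.

\paragraph{Strategy:}
Adding low frequencies turns $R$ into the negative of a square, whose maximum is attained along closed curves. A further small term creates six peaks on each curve. Steps 1 and 2 construct the peaks, Step 3 identifies the frequencies, and Step 4 moves them into the open square.

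\begin{itemize}
\item \textbf{Step 1.} On the square $S=[0,\pi]^2$, consider
\[
\psi(u,v)=\sin2u+\sin^2v+\cos u\sin v.
\]
It equals $\sin2u$ on the sides $v=0$ and $v=\pi$. It equals $\sin^2v+\sin v$ on the side $u=0$, and $\sin^2v-\sin v$ on the side $u=\pi$. Hence $\psi|_{\partial S}$ has strict local maxima at the six points
\[
(\pi/4,0),\quad(\pi/4,\pi),\quad(0,\pi/2),\quad(\pi,0),\quad(\pi,\pi/2),\quad(\pi,\pi).
\]
Choose disjoint closed discs $D_1,\dots,D_6$ centered at these points, so small that the value of $\psi$ at the center of $D_j$ exceeds all its values on $\partial S\cap\partial D_j$.

\item \textbf{Step 2.} The curves $\Gamma_\tau=\{(u,v)\in S\mid\sin u\sin v=\tau\}$ tend to $\partial S$ in Hausdorff distance as $\tau\downarrow0$. We can therefore fix $\tau>0$ and points $p_j\in\Gamma_\tau\cap D_j$ such that $\psi(p_j)$ exceeds all values of $\psi$ on $\Gamma_\tau\cap\partial D_j$. Put
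\[
T_j=\{(u,v)\in S\cap D_j\mid\sin u\sin v\ge\tau/2\},\qquad
\psi_A=\psi-A(\sin u\sin v-\tau)^2.
\]
Each $T_j$ lies in the interior of $S$, and $\Gamma_\tau\cap\partial T_j\subset\Gamma_\tau\cap\partial D_j$. By compactness, $\max_{\partial T_j}\psi_A<\psi(p_j)=\psi_A(p_j)$ for all large $A$. Fix such an $A>0$. Then $T_1,\dots,T_6$ are traps for
\[
\Theta=\frac{16}{A}\,\psi_A=-16(\sin u\sin v-\tau)^2+\frac{16}{A}\,\psi.
\]

\item \textbf{Step 3.} Substitute $u=\pi(x+y-1)/2$ and $v=\pi(x-y)/2$. Then
\begin{align*}
2\sin u\sin v&=\sin\pi y-\sin\pi x,\\
-16\sin^2u\sin^2v&=R(x,y)-4+8\sin\pi x\sin\pi y,\\
2\psi&=1-2\sin\pi(x+y)-\cos\pi(x-y)-\cos\pi x+\cos\pi y.
\end{align*}
Thus $\Theta=R+g_0$, where $g_0$ has frequencies in $\{0,\pm1/2\}^2$. In particular, $\Theta$ is periodic under $2\Z^2$. Translations by $(2,0)$ and $(0,2)$ shift $(u,v)$ by $(\pi,\pi)$ and $(\pi,-\pi)$, so the translates of the interior of $S$ are disjoint. The translates of $T_1,\dots,T_6$ therefore form a trap family for $\Theta$ of density $6/4$.

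\item \textbf{Step 4.} Fix small $\alpha,\delta>0$. By Runge's theorem, $1/\zeta$ is a uniform limit of polynomials on the arc $\{e^{2\pi it}\mid|t|\le1/2-\alpha\}$. Multiplying by $\zeta$, we obtain a polynomial $U$ with $U(0)=0$ and $|U-1|<\delta$ on this arc. For an even integer $L>\deg U$, put
\[
\chi(t)=e^{\pi it}\,U(e^{-2\pi it/L}).
\]
Its frequencies are among the numbers $1/2-j/L$ with $1\le j<L$, all of which lie in $(-1/2,1/2)$. In $g_0$, replace each factor $e^{\pi it}$ by $\chi(t)$ and each factor $e^{-\pi it}$ by $\overline{\chi(t)}$, for $t=x,y$. The result $g$ is real-valued and has admissible frequencies. On the squares
\[
[-(1/2-\alpha)L,\,(1/2-\alpha)L]^2+L\Z^2
\]
we have $|g-g_0|=O(\delta)$, with a constant depending only on $g_0$. For small $\delta$, the traps from Step 3 that lie in these squares form a trap family for $R+g$. Its density tends to $\frac32(1-2\alpha)^2$ as $L\to\infty$.
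\end{itemize}

Choose $\alpha$ and $L$ so that this density exceeds $3/2-\varepsilon$. Apply Lemma~\ref{lem:realize} with $\Omega=\Delta$ and normalize the weights. Since $k(n\Delta)\sim\vol(n\Delta)$, part (a) follows. \qed

\subsection{Higher dimensions}
\label{sub:high}

We prove Theorem~\ref{th:lower}(b). By the Minkowski--Hlawka theorem~\citep{hlawka}, there is a lattice $\Lambda^*\subset\R^r$ of covolume one such that the ball whose radius is its minimal length $\lambda$ has volume at least one. The unit ball has volume at most $(2\pi e/r)^{r/2}$, so
\[
\lambda\ge\sqrt{r/(2\pi e)}>2\sqrt r/9.
\]
Let $\Lambda=M\Z^r$ be the dual of $\Lambda^*$. Every frequency of length less than $\lambda/2$ is admissible. Define
\[
h_j(x)=\prod_{l=1}^r\sin\pi\Bigl(\frac{x_l}9-\frac jr\Bigr)\quad(1\le j\le r),\qquad g=-A\sum_{j=1}^rh_j^2.
\]
The frequencies of $g$ lie in $\{0,\pm1/9\}^r$, so they are admissible.

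At a common zero of the $h_j$, each of the $r$ distinct residues $j/r$ modulo $1$ equals one of the $r$ residues $x_l/9$. The common zeros modulo $9\Z^r$ thus correspond to the $r!$ permutations. Small disjoint balls of equal radius around them form a trap family for $-\sum_jh_j^2$ of density $r!/9^r$. Since $R$ is bounded, they also form a trap family for $R+g$ when $A$ is large. Apply Lemma~\ref{lem:realize} with $\Omega=M\Delta$, for which $r!\vol(n\Omega)=V(n\Delta)$. \qed

\section{Conclusion}
\label{sec:conclusion}

For homoscedastic Gaussian mixtures on a lattice of fixed rank, the number of critical points is at most proportional to the volume of the occupied polytope. This determines the order of the maximum number of modes for all lattice polygons, and for the dilates of any lattice polytope. A blurred image has fewer than $15$ modes per pixel and can have nearly $3/2$.

\medskip\noindent
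\textbf{Conjecture:} We have not determined the sharp constants. In the plane, the best constant lies between $3/2$ and $15$. In rank $r$, the best constant in front of $V$ lies between $9^{-r}$ and $N_r=2^{O(r^2)}$. We conjecture that it is at most $C^r$ for an absolute constant $C$. For the standard simplex, this would give a singly exponential bound on the number of modes of every homoscedastic Gaussian mixture.

\end{document}
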